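# Selection of the Rightmost Pseudospectral Component of a Ginibre Matrix via Eigenvalue Perturbation Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed and Mengi propose to start local algorithms for the $\epsilon$-pseudospectral abscissa from the eigenvalues with the largest scores $\operatorname{Re}\lambda+\epsilon\kappa(\lambda)$, where $\kappa$ is the eigenvalue condition number. We ask whether this beats starting from the rightmost eigenvalue on a typical matrix. For $n\times n$ matrices with independent standard complex Gaussian entries, as $n\to\infty$ with $\epsilon=O((\log n/n)^{1/4})$, it does not. The top score stops identifying the component that reaches furthest right at $\epsilon\asymp n^{-5/16}(\log n)^{1/16}$, whereas the rightmost eigenvalue stays correct until $\epsilon\asymp(\log n/n)^{1/4}$. At the larger scale we find the limit law of the pseudospectral abscissa. We also show that there, with high probability, the fixed-point iteration of Ahmed and Mengi enters and stays in the component of the rightmost eigenvalue from each of the $n^{1/5}$ best-scoring eigenvalues. At the same scale the score does succeed when it is applied only to the $k$ rightmost eigenvalues, where $k\to\infty$ and $k\le n^\beta$ with $\beta<1/8$. The exponent $1/8$ is sharp.

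## 1 Introduction

For $A\in\mathbb C^{n\times n}$ and $\epsilon>0$, the $\epsilon$-pseudospectrum and the $\epsilon$-pseudospectral abscissa are
$$\Lambda_\epsilon(A)=\{z:\sigma_{\min}(zI-A)\le\epsilon\},\qquad \alpha_\epsilon(A)=\max\{\operatorname{Re}z: z\in\Lambda_\epsilon(A)\}.$$
Every connected component of $\Lambda_\epsilon(A)$ contains an eigenvalue [18]. We write $\mathcal C(\lambda)$ for the component of the eigenvalue $\lambda$, and $\mathcal R(\epsilon;\lambda)$ for the largest real part on it. We call $\lambda$ *correct* if $\mathcal R(\epsilon;\lambda)=\alpha_\epsilon(A)$.

Large-scale methods for $\alpha_\epsilon(A)$, such as [13, 15], converge only locally, so one wants to start them from a correct eigenvalue. Guglielmi and Overton [13] start from the rightmost eigenvalue $\lambda_R$. Ahmed and Mengi [1] rank all eigenvalues by the *score*
$$r(\lambda)=\operatorname{Re}\lambda+\epsilon\kappa(\lambda),\qquad \kappa(\lambda)=1/|y_\lambda^*x_\lambda|,$$
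where $x_\lambda,y_\lambda$ are unit right and left eigenvectors, and they restart in this order. Their justification is that $\max_\lambda r(\lambda)=\alpha_\epsilon(A)+O(\epsilon^2)$ for a fixed matrix with simple eigenvalues.

The ranking helps greatly on their damping problems. On their Gaussian test matrices it makes little difference. A single run succeeds in 96.7% of the cases for $\epsilon=0.2$ and in 92.5% for $\epsilon=0.5$, against 96.6% and 92.9% for the method of [13]; see [1, Section 7.2.3]. This suggests a question: for a large random matrix, which rule survives to larger $\epsilon$?

We answer it for the complex Ginibre matrix, whose entries are independent standard complex Gaussians, in the range $\epsilon=O(\epsilon_2)$. Here
$$\epsilon_1=n^{-5/16}(\log n)^{1/16}\ \ll\ \epsilon_2=n^{-1/4}(\log n)^{1/4}.$$
The limiting probabilities of selecting a correct eigenvalue are as follows.

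| Rule | $\epsilon\ll\epsilon_1$ | $\epsilon_1\ll\epsilon\ll\epsilon_2$ | $\epsilon\sim c\,\epsilon_2$, $c>0$ |
|---|---|---|---|
| best score among all eigenvalues | 1 | 0 | 0 |
| rightmost eigenvalue | 1 | 1 | explicit, in $(0,1)$ |
| best score among the $k$ rightmost, $1\ll k\le n^\beta$, $\beta<1/8$ | 1 | 1 | 1 |

Ahmed and Mengi identify the computation of all eigenvalues as the bottleneck of their method. For this ensemble, ranking all of them is unnecessary and, asymptotically, harmful.

The closest earlier results treat eigenvalues, condition numbers and resolvents separately. The rightmost eigenvalues have Poisson statistics by work of Bender [4] and of Cipolloni, Erdős, Schröder and Xu [8]. Following Chalker and Mehlig [6], Bourgade and Dubach [5] and Fyodorov [12] found the law of a single condition number. Dubach, Fares and Thomas [11] found its limit for an eigenvalue conditioned to lie macroscopically outside the disc. Resolvent norms are studied at macroscopic distance in [7], and pointwise near the rightmost eigenvalue in [9]. Our question needs the joint fluctuations of the condition numbers of the rightmost eigenvalues, and the shape of their components to the precision of the gaps between real parts. To our knowledge neither was available. We borrow from [5] a product formula for $\kappa$ and its splitting into near and far factors. We count close pairs of eigenvalues by factorial moments, as in work on smallest gaps [2, 16].

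Section 2 collects facts on the ensemble. Section 3 identifies the correct eigenvalue and the limit law of $\alpha_\epsilon(A)$. Sections 4 and 5 treat the full and the restricted ranking, and Section 6 treats the fixed-point iteration of [1]. Three technical lemmas are proved in the appendices.

## 2 Eigenvalues and eigenvectors of a Ginibre matrix

From now on $A$ is a complex Ginibre matrix with $\mathbb E|A_{ij}|^2=1$, and $\epsilon=\epsilon_n>0$ is deterministic. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one. Norms are 2-norms unless marked. The letter $W$, with any subscript, denotes a standard exponential variable, and $\gamma_m$ a sum of $m$ independent ones. Put
$$d^2=\frac{\log n-5\log\log n-\log(2\pi^4)}8,\qquad \kappa_0=\frac{n^{1/4}}{\sqrt{2d}},\qquad a=\epsilon\kappa_0\sim 2^{1/4}\frac{\epsilon}{\epsilon_2},$$
$$h(z)=|z|-\sqrt n,\qquad \xi(z)=4d(\operatorname{Re}z-\sqrt n-d).$$
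We assume throughout that $a=O(1)$. Note that $n^{1/4}e^{-2d^2}\asymp d^{5/2}$.

### 2.1 The eigenvalues

Let $\phi_j(z)=z^je^{-|z|^2/2}/\sqrt{\pi j!}$, and let $\Pi_n$ be the orthogonal projection of $L^2(\mathbb C)$ onto the span of $\phi_0,\dots,\phi_{n-1}$. The eigenvalues form a determinantal process whose kernel $K_n$ is that of $\Pi_n$ [14]. Denote the correlation functions by $\rho_m$, and those of the translation invariant process with $n=\infty$ by $\rho_m^\infty$. Then $\rho_1(z)=\pi^{-1}\mathbb P(\gamma_n>|z|^2)$. Fischer's determinant inequality and $\Pi_n\le\Pi_\infty$ give
$$\rho_{m+l}\le\rho_m\rho_l,\qquad \rho_m\le\rho_m^\infty,\qquad \rho_2(z,w)\le|z-w|^2/\pi^2. \tag{1}$$

For a finite set $S$, let $\mathbb P^S$ be the law conditioned on the points of $S$ being eigenvalues. The remaining eigenvalues $\mu$ are determinantal with projection $\Pi_n-\Pi^S$, where $\Pi^S$ projects onto the span of $K_n(\cdot,z)$, $z\in S$ [17]. Their intensity is at most $\rho_1$, and the deficit has total mass $|S|$. Hence, for bounded $f\ge0$,
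$$\mathbb E^S\prod_\mu(1+f(\mu))\le e^{\int f\rho_1},\quad \operatorname{Var}^S\sum_\mu f(\mu)\le\int f^2\rho_1,\quad \Big|\mathbb E^S\sum_\mu f(\mu)-\int f\rho_1\Big|\le|S|\sup f. \tag{2}$$
The mean number of ordered $m$-tuples of eigenvalues with a given property is the integral of its $\mathbb P^S$-probability against $\rho_m$.

Write $h=h(z)$. Chernoff's bound gives $\rho_1(z)\le e^{-h^2}$ for $h>0$. For $0<h\le5d$, Stirling's formula and a geometric sum give
$$\rho_1(z)\le Ch^{-1}e^{-2h^2},\qquad |\phi_j(z)|^2\ge n^{-1/2}e^{-2h^2-Cd}\quad(n-\sqrt n\le j<n). \tag{3}$$

**Theorem 2.1** ([4]; [8, Theorem 2]). *For fixed $M$, the points $\xi(\lambda)$ in $[-M,\infty)$ converge in distribution to a Poisson process with intensity $e^{-\xi}$.*

**Lemma 2.1.** *W.h.p. all eigenvalues satisfy $h\le3d$. For fixed $\vartheta\in(0,1)$, the number of eigenvalues with $\operatorname{Re}\lambda\ge\sqrt n+\vartheta d$ is $n^{(1-\vartheta^2)/4+o(1)}$, in mean and w.h.p. For those among them with $h\le3d$, the values $\xi(\lambda)$ have intensity at most $Ce^{-\xi}$.*

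*Proof.* The mean number of eigenvalues with $h>3d$ is $O(\sqrt n\,e^{-9d^2})=o(1)$. If $z=\sqrt n+s+iv$ with $s\ge\vartheta d$ and $h\le3d$, then $h\ge s+v^2/(3\sqrt n)$. Integrating (3) over $v$ bounds the intensity of $s$ by $Cn^{1/4}d^{-3/2}e^{-2s^2}$. Since $2s^2\ge2d^2+\xi$, both upper bounds follow.

For the lower bound, apply the second part of (3) on the box
$$Q_\vartheta=\{z:1\le\operatorname{Re}z-\sqrt n-\vartheta d\le2,\ |\operatorname{Im}z|\le n^{1/4}\}, \tag{4}$$
where $h=\vartheta d+O(1)$. By (2), the variance of the count is at most its mean. ∎

### 2.2 The eigenvectors

Condition on the spectrum and order it in any way as $\lambda_1,\dots,\lambda_n$. Then $A$ is unitarily similar to an upper triangular matrix
$$T=\begin{bmatrix}\lambda_1&t^T\\0&B\end{bmatrix}$$
with this diagonal and independent standard complex Gaussians above it; see [5, Section 2.1]. Set
$$\omega(z)=\big(1,\ t^T(zI-B)^{-1}\big),\qquad F(z)=\|\omega(z)\|^2 .$$
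We write $B_\lambda,F_\lambda$ when $\lambda$ is placed first. Then $F_\lambda(\lambda)=\kappa(\lambda)^2$. The next lemma is the argument of [5, Theorem 2.2], with the dependence on $T$ recorded.

**Lemma 2.2.** *Conditionally on the spectrum, the following hold.*

*(i) For fixed $z,w\notin\Lambda(B)$ there are independent $W_\mu$ such that*
$$F(z)=\prod_{\mu\in\Lambda(B)}\Big(1+\frac{W_\mu}{|z-\mu|^2}\Big),\qquad \mathbb E\,\omega(z)\omega(w)^*=\prod_{\mu\in\Lambda(B)}\Big(1+\frac1{(z-\mu)\overline{(w-\mu)}}\Big).$$

*(ii) For each $i$, $\kappa(\lambda_i)^2=\prod_{j\ne i}(1+W_{ij}|\lambda_i-\lambda_j|^{-2})$, where the $W_{ij}$, $j\ne i$, are independent. Each $W_{ij}$ depends only on the principal submatrix of $T$ with indices between $i$ and $j$.*

*Proof.* We have $\omega_j=(z-\lambda_j)^{-1}\sum_{m<j}\omega_mT_{mj}$. Given the earlier columns, the sum is complex Gaussian with variance $\sum_{m<j}|\omega_m|^2$. Induction on $j$ gives both formulas in (i).

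Normalize both eigenvectors of $T$ for $\lambda_i$ to have $i$th entry one, so that $\kappa(\lambda_i)$ is the product of their norms. The left one obeys the same recursion in the columns $j>i$. The right one obeys the mirrored recursion in the rows $j<i$. The two recursions use disjoint entries of $T$, which gives (ii). ∎

The first two unit right eigenvectors of $T$ have inner product of modulus at most $|T_{12}|/|\lambda_1-\lambda_2|$; compare [3]. A union bound for $A$ and $A^*$ shows that w.h.p.
$$|x_\lambda^*x_\mu|+|y_\lambda^*y_\mu|\le Cd/|\lambda-\mu|\quad\text{for all eigenvalues }\lambda\ne\mu. \tag{5}$$

## 3 The pseudospectral abscissa of a Ginibre matrix

Fix $\theta\in(2^{-1/2},1)$, and choose $\delta\in(0,1/20)$ such that
$$\theta^2+(\theta-4\delta)^2>1,\qquad\theta+2\delta<1 .$$
We call an eigenvalue *exposed* if $\operatorname{Re}\lambda\ge\sqrt n+\theta d$.

### 3.1 The resolvent outside the disc

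Let $f_z(\mu)=\min\{|z-\mu|^{-2},(\delta d)^{-2}\}$. The following lemma is proved in Appendix A.

**Lemma 3.1.** *Uniformly for $d/3\le h=h(z)\le5d$ and $|S|\le2$,*
$$\int f_z\rho_1=\log\frac{\sqrt n}{2h}+O(d^{-2}),\qquad\int f_z^2\rho_1=\frac{1+o(1)}{4h^2},\qquad\operatorname{Var}^S\sum_\mu f_z(\mu)=o(d^{-2}).$$

Since $|\log(1+x)-x|\le x^2/2$ for $x\ge0$, the lemma and (2) give, under $\mathbb P^S$,
$$\log\prod_\mu(1+W_\mu f_z(\mu))=\log\frac{\sqrt n}{2h}+\sum_\mu(W_\mu-1)f_z(\mu)+o_{\mathbb P}(1/d). \tag{6}$$
The sum on the right is $O_{\mathbb P}(1/d)$.

We also need high moments. Take either $S=\{\lambda\}$ and $B=B_\lambda$, or $S=\emptyset$ and $B=T$ with an auxiliary Gaussian vector $t$. Let $\mathcal I_z$ be the event that $B$ has no eigenvalue within $\delta d$ of $z$. For $z$ as in Lemma 3.1 and integers $1\le p\le\delta^2d^2/2$,
$$p!\;\mathbb E^S\big[\|(zI-B)^{-1}\|^{2p};\mathcal I_z\big]\le\mathbb E^S\big[F(z)^p;\mathcal I_z\big]\le\Big(\frac{\sqrt n}{2h}\Big)^pe^{Cp^2/d^2}. \tag{7}$$
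The first inequality follows by projecting $t$ onto the top singular direction of the resolvent. The second follows from Lemma 2.2(i), (2), Lemma 3.1 and
$$\mathbb E(1+Wf_z)^p\le(1-pf_z)^{-1}\le1+pf_z+2p^2f_z^2 .$$

**Lemma 3.2.** *W.h.p. the following hold.*

*(i) No exposed eigenvalue has another eigenvalue within $4\delta d$.*

*(ii) $\|(zI-A)^{-1}\|\le C\kappa_0/d$ whenever $d/2\le h(z)\le4d$ and $\operatorname{dist}(z,\Lambda(A))\ge2\delta d$.*

*(iii) $F_\lambda(z)\le C\kappa_0^2$ and $\|(zI-B_\lambda)^{-1}\|\le C\kappa_0/d$ whenever $\lambda$ is exposed and $|z-\lambda|\le\frac52\delta d$.*

*Proof.* By (1), (3) and Lemma 2.1, the mean number of pairs violating (i) is at most $n^{(1-\theta^2-(\theta-4\delta)^2)/4+o(1)}$, which tends to zero.

Take $p=\lfloor\delta^2d^2/2\rfloor\asymp\log n$. By subharmonicity on unit discs, the $2p$th power of the supremum in (ii) is at most the integral of $\|(zI-A)^{-1}\|^{2p}\mathbf 1_{\mathcal I_z}$ over $d/3\le h\le5d$. By (7), this integral has mean at most $n(C\kappa_0^2/d^2)^p$. Markov's inequality with a larger constant gives (ii), with failure probability at most $n^{-2}$.

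Now let $\lambda$ be exposed with $h(\lambda)\le3d$, and apply the same argument under $\mathbb P^{\{\lambda\}}$ on the disc $|z-\lambda|\le3\delta d$. The probability that $\lambda$ satisfies (i) but not (iii) is at most $n^{-2}$. Since $\int\rho_1=n$, part (iii) follows. ∎

### 3.2 The components of the exposed eigenvalues

We work on the events of Lemmas 2.1 and 3.2. Since $\epsilon\kappa_0/d\to0$, part (ii) shows that $\Lambda_\epsilon(A)$ misses the circle $h=4d$. Every component contains an eigenvalue, so $\Lambda_\epsilon(A)$ lies inside this circle. By (ii) again, each of its points with $\operatorname{Re}z\ge\sqrt n+(\theta+2\delta)d$ is within $2\delta d$ of an exposed eigenvalue.

Let $\lambda$ be exposed and placed first. The first row of $(zI-T)^{-1}$ is $\omega(z)/(z-\lambda)$, so
$$\frac{F_\lambda(z)}{|z-\lambda|^2}\le\|(zI-A)^{-1}\|^2\le\frac{F_\lambda(z)}{|z-\lambda|^2}+\|(zI-B_\lambda)^{-1}\|^2 .$$
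For $|z-\lambda|\le2\delta d$, part (iii) therefore gives
$$|z-\lambda|\le\epsilon\sqrt{F_\lambda(z)}\ \Longrightarrow\ z\in\Lambda_\epsilon(A)\ \Longrightarrow\ |z-\lambda|\le\epsilon\sqrt{F_\lambda(z)}\,(1+Ca^2/d^2). \tag{8}$$
Cauchy's estimate for $\omega$ gives $|\sqrt{F_\lambda(z)}-\kappa(\lambda)|\le C\kappa_0|z-\lambda|/d$ on the same disc. We have proved the following.

**Lemma 3.3.** *W.h.p., for every exposed $\lambda$, the component $\mathcal C(\lambda)$ lies within $Ca$ of $\lambda$, contains no other eigenvalue, and satisfies $|\mathcal R(\epsilon;\lambda)-r(\lambda)|\le Ca^2/d$. These components cover $\Lambda_\epsilon(A)\cap\{\operatorname{Re}z\ge\sqrt n+(\theta+2\delta)d\}$.*

When $a\asymp1$, the error $a^2/d$ is as large as the gaps between the leading real parts. We show next that it is asymptotically the same for all the leading eigenvalues. Put
$$Z(\lambda)=4d\,(\kappa(\lambda)/\kappa_0-1),\qquad\text{so that}\qquad 4d\,(r(\lambda)-\sqrt n-d-a)=\xi(\lambda)+aZ(\lambda).$$

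**Lemma 3.4.** *Fix $M$. The points $(\xi(\lambda),Z(\lambda))$ with $\xi(\lambda)\ge-M$ converge in distribution to the Poisson process of Theorem 2.1 with independent standard normal marks. W.h.p. none of these eigenvalues has another exposed eigenvalue within $2d^2$. Each of them satisfies*
$$\mathcal R(\epsilon;\lambda)=r(\lambda)-\frac{a^2}{2d}+o_{\mathbb P}(1/d). \tag{9}$$

*Proof.* By (3), the mean number of these eigenvalues with $d+d^{-1/2}\le h\le3d$ is $O(d^4e^{-4\sqrt d})$. So we may assume $h(\lambda)=d+o(1)$. Their total mean number is bounded. Hence a property that has $\mathbb P^{\{\lambda\}}$-probability $1-o(1)$, uniformly in such $\lambda$, holds for all of them w.h.p. The separation is one such property, because $d^4e^{-\theta^2d^2}\to0$.

By (2) and Lemma 3.1, $\sum_\mu f_\lambda(\mu)^2=(1+o_{\mathbb P}(1))/(4d^2)$. The terms with $|\mu-\lambda|>d^2$ contribute only $O_{\mathbb P}(d^{-4})$. Order the spectrum so that each of the disjoint clusters $\{\mu:|\mu-\lambda|\le d^2\}$ is consecutive. Lemma 2.2(ii) and (6) give
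$$Z(\lambda)=2d\sum_{0<|\mu-\lambda|\le d^2}(W_{\lambda\mu}-1)f_\lambda(\mu)+o_{\mathbb P}(1).$$
Given the spectrum, these sums depend on disjoint diagonal blocks of $T$, so they are independent. Their variances tend to one and their coefficients are $O(1/d)$. Lyapunov's central limit theorem proves the claim about the marks.

For (9), set $\Psi(\zeta)=F_\lambda(\lambda+d\zeta)/\kappa_0^2$ for $|\zeta|\le2\delta$. Since $\arg\lambda\to0$, we have $h(\lambda+d\zeta)=d(1+\operatorname{Re}\zeta+o(1))$. By (6), $\Psi(\zeta)\to1/(1+\operatorname{Re}\zeta)$ in probability for each fixed $\zeta$. By Lemma 3.2(iii) and Cauchy's estimates, the second derivatives of $\Psi$ are bounded. Difference quotients therefore show that $\nabla\Psi(0)\to(-1,0)$ in probability. Thus, uniformly for $|z-\lambda|\le Ca$,
$$\epsilon\sqrt{F_\lambda(z)}=\epsilon\kappa(\lambda)-\frac a{2d}\operatorname{Re}(z-\lambda)+o_{\mathbb P}(1/d).$$
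Insert this in (8), taking $z-\lambda\ge0$ for the lower bound. We obtain
$$\mathcal R(\epsilon;\lambda)-\operatorname{Re}\lambda=\frac{\epsilon\kappa(\lambda)}{1+a/(2d)}+o_{\mathbb P}(1/d),$$
which is (9). ∎

### 3.3 The limit law

It remains to exclude exposed eigenvalues with $\xi<-M$. Suppose $a\le a_*$, and let $C_1\kappa_0$ be the bound on $\kappa$ from Lemma 3.2(iii). Take $p=\lceil6C_1a_*d\rceil$ in (7). An exposed $\lambda$ with $\xi<0$ has $d/h(\lambda)\le e^{C|\xi|/d^2}$, so for large $n$
$$\mathbb E^{\{\lambda\}}\big[(\kappa(\lambda)/\kappa_0)^{2p};\mathcal I_\lambda\big]\le Ce^{C|\xi|/d}\le Ce^{|\xi|}.$$

Fix $M'>0$ and let $M>M'$. Suppose that $\xi<-M$, $\xi+aZ\ge-M'$ and $\kappa\le C_1\kappa_0$. Since $\log x\ge(x-1)/C_1$ on $[1,C_1]$,
$$(\kappa/\kappa_0)^{2p}\ge e^{3a_*Z}\ge e^{3(|\xi|-M')} .$$
Markov's inequality and the intensity bound of Lemma 2.1 now give
$$\limsup_{n\to\infty}\mathbb P\big(\text{some exposed }\lambda\text{ has }\xi<-M,\ \xi+aZ\ge-M'\big)\le Ce^{3M'-M}. \tag{10}$$

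**Theorem 3.1.** *Suppose $a\to\tau\in[0,\infty)$.*

*(i) W.h.p. there is exactly one correct eigenvalue $\lambda_\star$, and it is the exposed eigenvalue of largest score. The variables $\xi(\lambda_\star)$ and $Z(\lambda_\star)$ are tight.*

*(ii) With $\mathcal G$ a standard Gumbel variable,*
$$4d\,\big(\alpha_\epsilon(A)-\sqrt n-d-a\big)\ \Rightarrow\ \mathcal G-\tfrac32\tau^2 .$$

*(iii) With $Z$ standard normal and $\Phi$ its distribution function,*
$$\mathbb P(\lambda_\star=\lambda_R)\to q(\tau):=\mathbb E\,\frac1{\Phi(Z)+e^{\tau^2/2-\tau Z}\,\Phi(\tau-Z)} .$$
*The function $q$ decreases strictly from $q(0)=1$ to $0$.*

*Proof.* In the limiting marked process on the whole line, the points $\xi+\tau Z$ are Poisson with intensity $e^{\tau^2/2-x}$. Their maximum is attained once and has the law of $\mathcal G+\tau^2/2$.

By (10) and Lemma 3.3, the eigenvalues with $\xi<-M$ may be ignored when maximizing $r$ or $\mathcal R$ over the exposed eigenvalues, up to a probability that vanishes as $M\to\infty$. For the others, (9) gives
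$$4d\,(\mathcal R(\epsilon;\lambda)-\sqrt n-d-a)=\xi+\tau Z-2\tau^2+o_{\mathbb P}(1).$$
This proves (i) and (ii).

A point $(\xi,Z)$ maximizes both $\xi$ and $\xi+\tau Z$ with probability $\exp(-e^{-\xi}V)$. Here $V=\mathbb E'\max\{1,e^{\tau(Z'-Z)}\}$, with expectation over an independent normal $Z'$. Integration against $e^{-\xi}$ gives $1/V$. The quantity $V$ is the denominator in (iii), and it increases strictly from $1$ to $\infty$ with $\tau$. ∎

The function $q$ is known in extreme value theory as the concurrence probability of the Brown–Resnick model [10].

## 4 Ranking all eigenvalues

We now count the unexposed eigenvalues that outscore $\lambda_\star$. They turn out to come in close pairs. Put $H(z)=\max\{n-|z|^2,\sqrt n\}$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.1.** *For $|z|\le2\sqrt n$, $x>0$ and $0<s\le1$,*
$$\rho_1(z)\,\mathbb P^{\{z\}}\big(\kappa(z)^2>xH(z),\text{ no other eigenvalue within }s\text{ of }z\big)\le Cx^{-5/2}/s .$$

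**Lemma 4.2.** *Fix $m$, and let $S=\{z_1,w_1,\dots,z_m,w_m\}$ depend on $n$. Suppose that $h(z_i)\le-\sqrt d$, that $0<|z_i-w_i|\to0$, and that $|z_i-z_j|\to\infty$ for $i\ne j$. Then*
$$\rho_{2m}(S)\sim\prod_i|z_i-w_i|^2/\pi^2 .$$
*Under $\mathbb P^S$, the variables $|z_i-w_i|^2\kappa(z_i)^2/H(z_i)$ converge jointly to independent copies of a variable $Y$ with $\mathbb P(Y>x)=(1+x)^{-3}$. If $m=1$, then also $\kappa(w_1)/\kappa(z_1)\to1$ in probability.*

Let $N(\ell)$ be the number of unexposed eigenvalues with $h\le3d$ and $r(\lambda)>\sqrt n+\ell$. Put
$$\nu(\ell)=\frac{\sqrt2}3\,\epsilon^4n^{5/4}\ell^{-1/2}.$$

**Lemma 4.3.** *Suppose $d-1\le\ell=o(\sqrt n)$ and $\epsilon^2\sqrt n/\ell\to0$. If $\nu(\ell)\to\nu_\infty<\infty$, then $N(\ell)\Rightarrow2\,\mathrm{Poisson}(\nu_\infty)$. If $\nu(\ell)\to\infty$, then $N(\ell)/(2\nu(\ell))\to1$ in probability.*

*Proof.* Write $\nu=\nu(\ell)$ and
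$$g(z)=\frac{\epsilon\sqrt{H(z)}}{\sqrt n+\ell-\operatorname{Re}z}.$$
The condition on the score is $\kappa^2>H/g^2$. Split the relevant region into
$$\mathcal D=\{h\le-\sqrt d\},\qquad \mathcal D'=\{-\sqrt d<h\le3d,\ \operatorname{Re}z<\sqrt n+\theta d\}.$$

On $\mathcal D'$ we have $H\le2\sqrt{nd}$ and $\sqrt n+\ell-\operatorname{Re}z\ge c(\ell+\sqrt n\,|\arg z|^2)$. Polar coordinates give
$$\int_{\mathcal D'}g^4\le C\nu d^2/\ell^3=o(\nu).$$
On $\mathcal D$, put $s=\sqrt n-\operatorname{Re}z$ and integrate first over $\operatorname{Im}z$. Since $\int_0^\infty x^{5/2}(1+x)^{-4}\mathrm dx=5\pi/16$,
$$\int_{\mathcal D}g^4=\frac{16}{15}\epsilon^4\int_0^{2\sqrt n}\frac{(2\sqrt n\,s-s^2)^{5/2}}{(s+\ell)^4}\,\mathrm ds+o(\nu)\sim4\pi\nu .$$
The supremum $\bar g$ of $g$ on $\mathcal D\cup\mathcal D'$ satisfies $\bar g^2\le C\epsilon^2\sqrt n/\ell\to0$. In particular $\bar g^4\le Cn^{-1/4}\nu$.

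Fix $M$. Let $X$ count the ordered pairs of eigenvalues $(z,w)$ such that
$$z\in\mathcal D,\qquad|w-z|\le Mg(z),\qquad\operatorname{Im}w>\operatorname{Im}z,\qquad r(z)>\sqrt n+\ell,$$
and no third eigenvalue lies within $3M\bar g$ of $z$. Distinct counted pairs are disjoint, so the $m$th factorial moment of $X$ is an integral against $\rho_{2m}$.

Substitute $w_i=z_i+g(z_i)\eta_i$. By (1), the integrand is at most $\prod_i\pi^{-2}g(z_i)^4|\eta_i|^2$. Tuples with some $|z_i-z_j|\le d$ contribute $O(\nu^{m-1}d^2\bar g^4)=o(\nu^m)$. On the other tuples Lemma 4.2 applies, and it does so uniformly because it holds along every sequence. The condition on third eigenvalues has probability $1-o(1)$ there. Therefore
$$\mathbb E\,X(X-1)\cdots(X-m+1)\sim(c_M\nu)^m,\qquad c_M=4\int_0^Ms^3\,\mathbb P(Y>s^2)\,\mathrm ds. \tag{11}$$
As $M\to\infty$, we have $c_M\to\mathbb EY^2=1$.

Next we compare $N(\ell)$ with $2X$. By (1) and Lemma 4.1 with $s=g$,
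$$\text{the eigenvalues counted by }N(\ell)\text{ have intensity at most }Cg^4. \tag{12}$$
So those in $\mathcal D'$ have mean number $o(\nu)$. Those in $\mathcal D$ with no neighbour within $Mg$ have mean number at most $C\nu/M$, by Lemma 4.1. The rest have mean number at most $(2c_M+o(1))\nu$, by the calculation of (11) with $m=1$ and the full disc $|\eta|\le M$.

Conversely, $N(\ell)\ge2X-X'$, where $X'$ counts the pairs in $X$ with $r(w)\le\sqrt n+\ell$. The last assertion of Lemma 4.2 and the continuity of the law of $Y$ give $\mathbb EX'=o(\nu)$. Hence
$$\mathbb E|N(\ell)-2X|\le(C/M+o(1))\,\nu .$$
By (11), $X\Rightarrow\mathrm{Poisson}(c_M\nu_\infty)$ in the first case, and $X/\nu\to c_M$ in probability in the second. Let $M\to\infty$. ∎

Let $\mathcal N$ be the position of the first correct eigenvalue when all eigenvalues are listed by decreasing score. Note that $\nu(d)\sim\frac13 2^{5/4}(\epsilon/\epsilon_1)^4$.

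**Theorem 4.1.** *Suppose $\epsilon=o(\epsilon_2)$. Then $\lambda_R$ is correct w.h.p., and the following hold.*

*(i) If $\nu(d)\to\nu_\infty<\infty$, then $\mathcal N\Rightarrow1+2\,\mathrm{Poisson}(\nu_\infty)$. In particular, the top score is correct with limiting probability $e^{-\nu_\infty}$.*

*(ii) If $\nu(d)\to\infty$, then $\mathcal N/(2\nu(d))\to1$ in probability.*

*Proof.* Apply Theorem 3.1 with $\tau=0$. W.h.p. $\lambda_\star=\lambda_R$, no exposed eigenvalue outscores it, and $|r(\lambda_\star)-\sqrt n-d|<1$. Thus
$$N(d+1)\le\mathcal N-1\le N(d-1).$$
Lemma 4.3 applies to both bounds, because $\epsilon^2\sqrt n/d=2a^2\to0$. ∎

## 5 Ranking only the rightmost eigenvalues

Let $\lambda^{[k]}$ be the eigenvalue of largest score among the $k=k_n$ rightmost ones.

**Theorem 5.1.** *Suppose $a\to\tau\in[0,\infty)$.*

*(i) If $k\to\infty$ and $k\le n^\beta$ for some fixed $\beta<1/8$, then $\lambda^{[k]}$ is correct w.h.p.*

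*(ii) If $\tau>0$ and $n^\beta\le k\le n$ for some fixed $\beta>1/8$, then $\lambda^{[k]}$ is incorrect w.h.p.*

*Proof.* For (i), choose $\theta>2^{-1/2}$ with $(1-\theta^2)/4>\beta$. By Lemma 2.1, the $k$ rightmost eigenvalues are exposed w.h.p. They include $\lambda_\star$ w.h.p., because $\xi(\lambda_\star)$ is tight and $k\to\infty$. Now apply Theorem 3.1(i).

For (ii), choose $\vartheta\in(1/2,2^{-1/2})$ with $(1-\vartheta^2)/4<\beta$. W.h.p. every eigenvalue in the box $Q_\vartheta$ of (4) is among the $k$ rightmost. Let $X$ count the ordered pairs of eigenvalues with $z\in Q_\vartheta$ and $0<|w-z|\le d^{-2}$. Lagrange's identity gives
$$\rho_2(z,w)=\sum_{i<j<n}|\phi_i(z)|^2|\phi_j(w)|^2\,\big|1-(z/w)^{j-i}\big|^2 .$$
Keep the terms with $i\ge n-\sqrt n$ and $j-i\ge\sqrt n/2$. There are $\asymp n$ of them, and in each the last factor is $\asymp|z-w|^2$. By (3), $\rho_2(z,w)\ge|z-w|^2n^{-\vartheta^2/2-o(1)}$. Hence
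$$\mathbb EX\ge n^{1/4-\vartheta^2/2-o(1)}\to\infty .$$
By (1), disjoint pairs contribute at most $(\mathbb EX)^2$ to $\mathbb EX^2$, and overlapping pairs contribute at most $C\,\mathbb EX$. So $X\ge\mathbb EX/2$ w.h.p.

For such a pair, Lemma 2.2 and (6) give
$$\kappa(z)^2\ge d^4W\kappa_0^2\,(1-o_{\mathbb P}(1))$$
under $\mathbb P^{\{z,w\}}$. Since $\tau>0$, we have $\epsilon\kappa(z)\ge d$ with probability $1-o(1)$, uniformly. The pairs for which this fails thus have mean number $o(\mathbb EX)$. Therefore w.h.p. some eigenvalue in $Q_\vartheta$ has score at least $\sqrt n+(1+\vartheta)d$. This exceeds $r(\lambda_\star)=\sqrt n+d+O_{\mathbb P}(1)$. ∎

## 6 Consequences for the fixed-point iteration

An incorrect start could be harmless, because an iteration can move between components. We therefore follow the iterates of [1, Section 4.3], initialized at an eigenvalue $z_0$ as in [1, Remark 5.1].

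Normalize the eigenvectors so that $y_\lambda^*x_\lambda>0$, and set $\Delta^{(0)}=y_{z_0}x_{z_0}^*$. For $j\ge1$, the point $z_j$ is a rightmost eigenvalue of $A+\epsilon\Delta^{(j-1)}$. Then $\Delta^{(j)}=uv^*$, where $u,v$ are unit left and right singular vectors for $\sigma_{\min}(z_jI-A)$, with phases chosen so that $u^*v>0$.

We say that a run *settles at* $\lambda$ if $z_j\in\mathcal C(\lambda)$ for all $j\ge1$ and $\operatorname{Re}z_j\ge\mathcal R(\epsilon;\lambda)-Cd^{-2}$ for all $j\ge2$.

**Theorem 6.1.** *Suppose $a\to\tau\in(0,\infty)$. W.h.p. the following hold.*

*(i) The runs started at $\lambda_R$ and at each of the $\lfloor n^{1/5}\rfloor$ best-scoring eigenvalues all settle at $\lambda_R$.*

*(ii) For $k$ as in Theorem 5.1(i), the run started at $\lambda^{[k]}$ settles at $\lambda_\star$.*

*In particular, the probability that any run in (i) visits the component of a globally rightmost point tends to $q(\tau)<1$.*

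*Proof.* For exposed $\lambda$, write
$$R(z):=(zI-A)^{-1}=\frac{\kappa(\lambda)\,x_\lambda y_\lambda^*}{z-\lambda}+G_\lambda(z).$$
Apply Lemma 3.2 on the circle $|z-\lambda|=2\delta d$. The maximum principle and Cauchy's estimate give $\|G_\lambda\|\le C\kappa_0/d$ and $\|G_\lambda'\|\le C\kappa_0/d^2$ within $\delta d$ of $\lambda$.

For unit vectors $u,v$, the matrix $A+\epsilon uv^*$ has exactly one eigenvalue $\tilde\lambda$ in $\mathcal C(\lambda)$, by continuity. The identity $\det(zI-A-\epsilon uv^*)=\det(zI-A)(1-\epsilon v^*R(z)u)$ shows that
$$\tilde\lambda-\lambda=\frac{\epsilon\kappa(\lambda)\;y_\lambda^*(uv^*)x_\lambda}{1-\epsilon v^*G_\lambda(\tilde\lambda)u}. \tag{13}$$
The denominator is $1+O(1/d)$. By Lemma 3.3, the eigenvalues of $A+\epsilon uv^*$ outside the components of exposed eigenvalues have real parts below $\sqrt n+(\theta+2\delta)d$.

*The components of $\lambda_R$ and $\lambda_\star$ trap the iteration.* Let $\lambda$ be either of these eigenvalues, and drop the subscript $\lambda$. By Lemma 3.4 and Theorem 3.1, we may assume that both have real part $\sqrt n+d+o(1)$, that $\kappa\sim\kappa_0$, and that no other exposed eigenvalue is within $d^2$ of $\lambda$.

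For $z\in\mathcal C(\lambda)\setminus\{\lambda\}$,
$$R=\frac{\kappa}{z-\lambda}\big(xy^*+O(1/d)\big),\qquad R^2=-R'=\frac{\kappa}{(z-\lambda)^2}\big(xy^*+O(1/d)\big).$$
So $\sigma_{\min}(zI-A)$ is simple, and its singular vectors satisfy $uv^*=e^{i\varphi}yx^*+O(1/d)$ for some $\varphi$. For any choice of their phases,
$$u^*v=\frac{v^*R^2u}{(v^*Ru)^2}=\frac{e^{-i\varphi}+O(1/d)}\kappa\ne0 .$$
The normalization $u^*v>0$ therefore forces
$$uv^*=yx^*+O(1/d). \tag{14}$$
This also holds at $z=\lambda$.

Under (14), formula (13) gives $\tilde\lambda=\lambda+\tau+o(1)$. By (5) and (13), every other exposed eigenvalue moves by $O(1/d)$. Hence the next iterate is $\tilde\lambda\in\mathcal C(\lambda)$.

*The value is accurate.* Under (14), the number $y^*(uv^*)x$ has real part $1-\frac12\|uv^*-yx^*\|_F^2=1-O(d^{-2})$ and imaginary part $O(1/d)$. So (13) gives
$$\operatorname{Re}\tilde\lambda=\operatorname{Re}\lambda+\epsilon\kappa\,\big(1+\epsilon\operatorname{Re}x^*G(\lambda)y\big)+O(d^{-2}). \tag{15}$$
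At a rightmost point $z$ of $\mathcal C(\lambda)$, choose the singular vectors so that $(zI-A)v=\epsilon u$. The singular value is simple and $u^*v\ne0$, so the first-order optimality condition gives $u^*v>0$ [1, Lemma 3.1]. Thus (14) holds, and $z$ is an eigenvalue of $A+\epsilon uv^*$. It follows that $\mathcal R(\epsilon;\lambda)$ also equals the right side of (15).

So the runs started at $\lambda_R$ and $\lambda_\star$ settle there. With Theorem 5.1(i), this proves (ii).

*A best-scoring start is forgotten in one step.* Apply Lemma 4.3 with $\ell=n^{1/12}$, for which $\nu(\ell)=n^{5/24+o(1)}$. W.h.p. the $\lfloor n^{1/5}\rfloor$ best scores exceed $\sqrt n+\ell$. By Lemma 3.2(iii), none of them belongs to an exposed eigenvalue.

The $d^2$-neighbourhood of $\{\operatorname{Re}z\ge\sqrt n+\theta d,\ h\le3d\}$ has area $n^{1/4+o(1)}$, and $g^4\le n^{-1/3+o(1)}$ on it. By (12), w.h.p. it contains no eigenvalue with such a score. Each of the starting points $z_0$ is thus at least $d^2$ away from all exposed eigenvalues.

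By (5) and (13), the perturbation $\epsilon\Delta^{(0)}$ moves each exposed eigenvalue by $O(d^{-2})$. By Theorem 2.1, the two largest real parts differ by more than $d^{-3/2}$ w.h.p. Hence $z_1\in\mathcal C(\lambda_R)$, and the run settles at $\lambda_R$. The last assertion follows from Theorem 3.1(iii). ∎

## 7 Concluding remarks

For large complex Ginibre matrices and $\epsilon=O(\epsilon_2)$, the first-order score picks the correct eigenvalue among the well-separated ones on the far right. Over the whole spectrum it is misled, once $\epsilon\gg\epsilon_1$, by rare close pairs with large condition numbers. Restricting it to, say, $\lceil\log n\rceil$ rightmost eigenvalues avoids those pairs and needs only that many eigentriples.

The results are asymptotic. Since $\epsilon_2/\epsilon_1$ grows only like $n^{1/16}$ up to logarithms, they do not predict the percentages observed in [1] for $n\le400$. We have not analysed the second-order correction of the starting point used in the software of [1], nor unequal variances of the real and imaginary parts. The restriction is also not advice for structured problems: in the damping examples of [1], the rightmost eigenvalue is a poor start. How far beyond $\epsilon_2$ a restricted ranking remains correct is open.

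## Appendix A. Proof of Lemma 3.1

For $s<|z|^2$, integration in polar coordinates gives
$$\frac1\pi\int_{|\mu|^2<s}|z-\mu|^{-2}=\log\frac{|z|^2}{|z|^2-s},\qquad\frac1\pi\int_{|\mu|^2<s}|z-\mu|^{-4}=\frac s{(|z|^2-s)^2}. \tag{16}$$
Integration against $\rho_1$ amounts to averaging over $s=\gamma_n$. The variable $V=(\gamma_n-n)/(|z|^2-n)$ has mean zero and variance $O(d^{-2})$. The event $|V|>1/2$ has probability at most $2e^{-cd^2}$. Its contribution is negligible, because the disc integrals of $f_z$ and $f_z^2$ are $O(\log(n+\gamma_n))$.

For $|V|\le1/2$ the truncation in $f_z$ is inactive. Expanding (16) in $V$ proves the first two formulas.

For the variance, write $f=f_z$. When $S=\emptyset$,
$$\operatorname{Var}\sum f=\tfrac12\|f\Pi_n-\Pi_nf\|_{HS}^2=\tfrac12\iint(f(\lambda)-f(\mu))^2|K_n(\lambda,\mu)|^2 .$$
Replacing $\Pi_n$ by $\Pi_n-\Pi^S$ changes the Hilbert–Schmidt norm by $O(\sup f)=O(d^{-2})$. So this case suffices.

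Fix $L$. Since $\log f$ is $2/(\delta d)$-Lipschitz, the pairs with $|\lambda-\mu|\le L$ contribute $O(L^2d^{-4})$. The other pairs contribute at most $\int f^2\chi$, where
$$\chi(\lambda)=\rho_1(\lambda)-\int_{|\mu-\lambda|\le L}|K_n(\lambda,\mu)|^2 .$$
If $h(\lambda)\le-\sqrt d$ and $|\mu-\lambda|\le L$, the Cauchy–Schwarz inequality for $K_\infty-K_n$ gives $|K_n|^2=\pi^{-2}e^{-|\lambda-\mu|^2}+o(1)$. Thus $\chi\le e^{-L^2}+o(1)$ on the disc $h\le-\sqrt d$. By (16), this disc carries all but $o(d^{-2})$ of $\int f^2\rho_1$. The variance is therefore at most $(Ce^{-L^2}+o(1))d^{-2}$. Let $L\to\infty$. ∎

## Appendix B. Proof of Lemma 4.1

Put $I_L(z)=\int_{|\mu-z|>L}\rho_1(\mu)|\mu-z|^{-2}$. If $s\ge(|z|+L)^2$, polar coordinates about $z$ and the intersecting chords theorem give
$$\frac1\pi\int_{|\mu|^2<s,\ |\mu-z|>L}|\mu-z|^{-2}=\log\frac{s-|z|^2}{L^2}. \tag{17}$$
The left side increases with $s$. Averaging over $s=\gamma_n$ and applying Jensen's inequality,
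$$I_L(z)\le\log\frac{(n-|z|^2)_++\sqrt n+2L|z|+L^2}{L^2}. \tag{18}$$

By Lemma 2.2, the conditional mean of $\kappa(z)^5$ is $\prod_\mu(1+\psi(|z-\mu|^2))$, where $\psi(u)=\mathbb E(1+W/u)^{5/2}-1$. We have
$$\psi(u)\le\frac5{2u}+\frac C{u^2}\quad(u\ge1),\qquad \psi(u)\le Cu^{-5/2}\quad(u\le1).$$

Now let $s$ be as in the lemma, and keep only the factors with $|z-\mu|>s$. Expand the product in correlation functions. Use (1) to split off the points with $|z-\mu|>1$, and to replace the process by the infinite one for the rest.

In the infinite process conditioned on $z$, the squared distances from $z$ to the other points are distributed as independent $\gamma_2,\gamma_3,\dots$. This is Kostlan's theorem [14, Section 4.7]. Hence
$$\rho_1(z)\,\mathbb E^{\{z\}}\big[\kappa(z)^5;\text{ no neighbour within }s\big]\le Ce^{\frac52I_1(z)}\prod_{j\ge2}\big(1+\mathbb E[\psi(\gamma_j);\,s^2<\gamma_j\le1]\big).$$
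The factor with $j=2$ is at most $C/s$, and the others are at most $1+C/(j-1)!$. By (18), $e^{I_1(z)}\le CH(z)$. Markov's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 4.2

*The local limit of the eigenvalues.* Let $\mathcal F$ be the closed span of all the $\phi_j$. The operators $(U_zf)(\zeta)=e^{i\operatorname{Im}(\zeta\bar z)}f(\zeta-z)$ are unitary on $\mathcal F$. Put $e_z=U_z\phi_0$. Then $U_ze_u$ is a unimodular multiple of $e_{z+u}$, and
$$\pi K_n(z,w)=\langle\Pi_ne_w,e_z\rangle,\quad|\langle e_z,e_w\rangle|=e^{-|z-w|^2/2},\quad\|(I-\Pi_n)e_z\|^2=\mathbb P(\gamma_n\le|z|^2).$$
The $e_u$ span a dense subspace of $\mathcal F$. So for fixed $f,f'\in\mathcal F$,
$$\langle\Pi_nU_{z_i}f,U_{z_j}f'\rangle\to\delta_{ij}\langle f,f'\rangle. \tag{19}$$

With $u_i=w_i-z_i$, we have $(e_{u_i}-\phi_0)/\bar u_i\to\phi_1$. The $2m$ vectors $\Pi_nU_{z_i}\phi_0$ and $\Pi_nU_{z_i}(e_{u_i}-\phi_0)/\bar u_i$ span the range of $\Pi^S$. By (19), their Gram matrix tends to the identity. This proves the formula for $\rho_{2m}$. It also shows that
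$$\langle(\Pi_n-\Pi^S)U_{z_i}e_u,U_{z_j}e_v\rangle\to\delta_{ij}\langle(I-\Pi_2)e_u,e_v\rangle .$$
These kernels are bounded by one. Hence the remaining eigenvalues, seen from $z_1,\dots,z_m$, converge to independent copies of the determinantal process with projection $\Pi_\infty-\Pi_2$. By Kostlan's theorem, its squared moduli are distributed as independent $\gamma_3,\gamma_4,\dots$.

*The condition numbers.* Fix $L$ and order the spectrum so that each cluster $\{|\mu-z_i|\le L\}$ is consecutive. Split the product of Lemma 2.2(ii) for $\kappa(z_i)^2$ into the part $P_i$ from the cluster and the remaining part $P_i'$. Given the spectrum, the $P_i$ are independent. Thus the variables $|u_i|^2P_i/L^2$ converge to independent copies of
$$Y_L=WL^{-2}\prod_{j\ge3,\ \gamma_j\le L^2}(1+W_j/\gamma_j).$$

The product over $3\le j\le J$ is the reciprocal of a $\mathrm{Beta}(3,J-2)$ variable, so after division by $J$ it converges in law to $1/\gamma_3$. Fix $\eta>0$. With probability tending to one as $L\to\infty$, the index set in $Y_L$ lies between $\{j\le(1-\eta)L^2\}$ and $\{j\le(1+\eta)L^2\}$. Hence $Y_L\Rightarrow W/\gamma_3$, which has the law of $Y$.

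For the far part, (2) gives
$$\limsup_{n\to\infty}\mathbb E^S|\log P_i'-I_L(z_i)|\le C/L .$$
Write $H=H(z_i)\ge\sqrt{nd}$. By (18), $I_L(z_i)\le\log(H/L^2)+o(1)$. For the reverse inequality, use (17) on the event $\gamma_n\ge n-\eta H$, and let $\eta\to0$. The complement of this event has probability at most $e^{-\eta^2d/2}=o(1/\log n)$. So $I_L(z_i)=\log(H/L^2)+o(1)$. Letting $L\to\infty$ proves the joint convergence.

*The two members of a pair.* Let $m=1$, drop the index, and place $z,w$ first:
$$T=\begin{bmatrix}z&T_{12}&t_1^T\\0&w&t_2^T\\0&0&B\end{bmatrix},\qquad b=\frac{T_{12}}{z-w},\qquad\omega(\zeta)=\big(1,\,t_2^T(\zeta I-B)^{-1}\big).$$
Solving for the eigenvectors gives
$$\kappa(w)=\sqrt{1+|b|^2}\,\|\omega(w)\|,\qquad\kappa(z)=\big\|b\,(0,\omega(z))+(1,0,t_1^T(zI-B)^{-1})\big\| .$$

Let $\Gamma(\zeta,\zeta')$ be the conditional mean of $\omega(\zeta)\omega(\zeta')^*$, given by Lemma 2.2(i). By (2) and (18), $\Gamma(z,z)=O_{\mathbb P}(H)$. So $\omega(z)$ and the second vector in the formula for $\kappa(z)$ have norms $O_{\mathbb P}(\sqrt H)$.

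The sum $\sum_{\mu\in\Lambda(B)}|z-\mu|^{-3}$ is tight. Comparing factors, both $\Gamma(z,w)/\Gamma(z,z)$ and $\Gamma(w,w)/\Gamma(z,z)$ equal $1+O_{\mathbb P}(|z-w|)$. Hence $\|\omega(z)-\omega(w)\|=o_{\mathbb P}(\sqrt H)$, and therefore
$$|z-w|\,|\kappa(z)-\kappa(w)|=o_{\mathbb P}(\sqrt H).$$
Since $|z-w|\kappa(z)/\sqrt H\Rightarrow\sqrt Y>0$, the ratio $\kappa(w)/\kappa(z)$ tends to one. ∎
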